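# Widening MLPs at the EOC: Gradient Dependence and an Outlier of the NTK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance between the Neural Tangent Kernel (NTK) matrix $\mathbf K$ and its infinitely wide limit $\mathbf K^\infty$ for $l$-layer Multilayer Perceptrons (MLPs) with activation $\phi(s)=as+b|s|$, hidden widths $m_1,\dots,m_{l-1}$ and $m_l$ outputs, initialized at the Edge Of Chaos (EOC). With $S_q=\sum_{k<l}k^q/m_k$ and $S_0\le1$, we prove that the worst-case error in operator norm is $l\sqrt{S_0}+\sqrt{m_lS_2}+m_lS_1$ up to absolute constants. For nonlinear $\phi$ and the widths $m_k=k^2m$ proposed by Terjék and González-Sánchez, the relative error vanishes as $l,m\to\infty$ if and only if $m_l=o(lm/\log l)$, on every dataset of unit vectors. On spread datasets the obstruction is gradient dependence. Up to lower order terms, $\mathbf K-\mathbf K^\infty$ is an explicit rank one matrix whose eigenvector is the output of the network, and this term disappears if the backward pass uses independent weights. The gradient independence assumption can therefore underestimate the largest eigenvalue of the NTK by an unbounded factor, even with independent centered Gaussian weights.

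## 1 Introduction

The NTK of Jacot et al. (2018) assigns to a network $N$ with parameter $\theta$ and $m_l$ outputs the $m_l\times m_l$ matrices $K(x,y)=\partial_\theta N(x)\,\partial_\theta N(y)^*$. Over a dataset $\mathcal X$ of size $n$ they form the NTK matrix $\mathbf K=[\frac1nK(x,y):x,y\in\mathcal X]$, whose largest eigenvalue limits the step size of the linearized model. Its infinitely wide limit $\mathbf K^\infty$ is usually computed with the gradient independence assumption (GIA), which replaces the weights in the backward pass by independent copies (Schoenholz et al., 2017). We write $\widetilde{\mathbf K}$ for the matrix obtained from this replacement. Yang (2020) proved that the replacement gives the correct limit when the depth, the dataset and $m_l$ are fixed.

Terjék and González-Sánchez (2025a) made this quantitative for MLPs at the EOC. They proved an approximate form of gradient independence at finite width and proposed the widths $m_k=k^2m$. For these widths and unit inputs they obtained, up to logarithmic factors,
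$$\|\mathbf K-\mathbf K^\infty\|\lesssim(\Delta^{-2}+l\sqrt{m_l})\,m^{-1/2},\qquad \Delta=\frac{b^2}{a^2+b^2}.$$
As $\|\mathbf K^\infty\|\le l$, this is informative only when $m_l$ is small compared to $m$.

Our aim is to find out how far both results can be improved. For the concentration bound the answer is as follows.

**Theorem 1 (Exact order of the error, simplified).** *Let $S_q=\sum_{k=1}^{l-1}k^q/m_k$ and suppose $S_0\le1$. For every $n$, the supremum of $(\mathbb E\|\mathbf K-\mathbf K^\infty\|^2)^{1/2}$ over datasets of $n$ unit vectors is within absolute constant factors of*
$$l\sqrt{S_0}+\sqrt{m_lS_2}+m_lS_1 .$$

For quadratic widths this is of order $l/\sqrt m+\sqrt{m_ll/m}+m_l\log(l)/m$. As $m_l$ grows, the last term reaches the size of $\mathbf K^\infty$ before the second one does. Our main result identifies this term and shows that gradient independence fails there.

**Theorem 2 (Outlier of the NTK, simplified).** *Let $b\neq0$, $m_k=k^2m$ and $\mu=1+4\Delta(1-\Delta)$. Let $l,m,n\to\infty$ along datasets of unit vectors in which nearly parallel pairs are rare, and let $m_l$ be arbitrary. With $\mathbf N=n^{-1/2}[N(x):x\in\mathcal X]$,*
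$$\mathbf K\approx\mathbf K^\infty+\frac{\mu\log l}{4m}\,\mathbf N\otimes\mathbf N\qquad\text{while}\qquad\widetilde{\mathbf K}\approx\mathbf K^\infty,$$
*where both errors are $o(l+m_l\log(l)/m)$ in operator norm, in probability. If $\mu m_l\log(l)/(lm)\to\tau\in[0,\infty]$, then $\|\mathbf K\|/\|\widetilde{\mathbf K}\|\to1+\tau$.*

No relation between $l$, $m$ and $n$ is required, so $m$ may grow arbitrarily faster than $l$ and $n$. If the width pattern is continued to the output layer, so that $m_l=l^2m$, then $\tau=\infty$ and $\mathbf K/\|\mathbf K\|$ is asymptotically a rank one projection.

The mechanism is the following. With quadratic widths, every dyadic block of early layers contributes to $\mathbf K$ on the same scale $m_l/m$. Under the GIA, distant blocks act on nearly orthogonal subspaces, because the layers between them have different activation patterns on different inputs. In the actual network, homogeneity forces each layer Jacobian to map activations to activations, and the activations of all inputs align with depth. One direction is thus common to all blocks, and about $\log l$ contributions add up along it.

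After discussing earlier work in §1.1 and listing contributions in §1.2, we collect probabilistic tools in §2. We define the model in §3.1, prove layerwise estimates in §3.2, and prove the two theorems in §3.3 and §3.4. Open questions are in §4.

### 1.1 Related work

The closest work is Terjék and González-Sánchez (2025a). We take from it the setting, the separate treatment of the last layer, the use of the law of cosines, and the observation that the gradient dependence error in a trace is proportional to the angle between the activations. The deep asymptotics of $\mathbf K^\infty$ in Proposition 5 are known (Xiao et al., 2020; Terjék and González-Sánchez, 2025b).

For one output, Hanin and Nica (2020a) identified $S_0$ as the parameter governing the second moment of $K(x,x)$. Seleznova and Kutyniok (2022) studied the entries when depth is proportional to width. Buchanan et al. (2021) proved concentration for ReLU networks of width nearly linear in depth by martingale methods. The first term in Theorem 1 is expected from these works. For several outputs, Mohamadi et al. (2023) gave upper bounds on the distance of $K(x,y)$ from a multiple of the identity.

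Yang (2020, 2021) and Collins and Hayase (2021) justify independence and freeness assumptions for kernel entries and limiting spectral distributions. Such statements do not detect a single eigenvalue. Hayase and Karakida (2021) let the output be as wide as the hidden layers and found the limiting spectral distribution for one input. Karakida et al. (2021) described $m_l$ large eigenvalues that are already present in $\mathbf K^\infty$, and our outlier lies above these. Roberts et al. (2022) computed the correlation between the NTK and the preactivations to first order in the inverse width. Proposition 10 is a nonasymptotic concentration counterpart of their calculation.

We also borrow a sign symmetry argument from Hanin and Nica (2020b), logarithmic coordinates for angles from Jakub and Nica (2024), and Gaussian conditioning as used by Yang (2020).

### 1.2 Contributions

We prove

- matching upper and lower bounds on the NTK error, uniform in the depth, widths, output dimension, dataset size and $(a,b)$,
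- the sharp threshold $lm/\log l$ for the number of outputs of quadratically widening MLPs, and
- a rank one correction to the limiting NTK, with its exact coefficient, which the GIA misses.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We put $u\otimes v=uv^*$ and $\hat u=u/\|u\|$, with $\hat0=0$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

For a random scalar, vector or matrix $Y$, let $\|Y\|_{L^p}$ be the $L^p$ norm of $\|Y\|$. We write
$$Y=\mathcal O(s)\quad\text{if}\quad\|Y\|_{L^p}\le C_ps\ \text{ for every }p<\infty .$$
Any number of such bounds can be added, and a bounded number can be multiplied. By Burkholder's inequality, a sum of real martingale differences $d_i=\mathcal O(s_i)$ is $\mathcal O((\sum s_i^2)^{1/2})$. In particular, an average of $m$ i.i.d. real variables that are $\mathcal O(1)$ differs from its mean by $\mathcal O(m^{-1/2})$.

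For an $n\times n$ block matrix,
$$\big\|[\tfrac1nM(x,y)]\big\|^2\le n^{-2}\sum_{x,y}\|M(x,y)\|^2,\tag{1}$$
so the matrix is $\mathcal O(s)$ if every $M(x,y)$ is.

Let $w$ be a standard Gaussian vector and $P$ an orthogonal projection of rank at most two. Integrating out $(I-P)w$ gives
$$\big|\mathbb E\,f(Pw)(\langle w,Mw\rangle-\operatorname{tr}M)\big|\le\|M\|\,\mathbb E\,|f(Pw)|(\|Pw\|^2+2).\tag{2}$$

For a standard Gaussian matrix $G$ and fixed $A,A'$, Chevet's inequality and Gaussian concentration (Vershynin, 2018, Theorems 8.7.1 and 5.2.2) give
$$AGA'=\mathcal O(\|A\|_F\|A'\|+\|A\|\|A'\|_F),\qquad\|AGA'\|_F=\mathcal O(\|A\|_F\|A'\|_F).\tag{3}$$
The next lemma follows from these by standard decoupling.

**Lemma 3 (Gaussian quadratic forms).** *For fixed $A,A'$ and a fixed square matrix $M$,*
$$A^*G^*MGA'-\operatorname{tr}(M)A^*A'=\mathcal O\big(\|M\|_F(\|A\|_F\|A'\|+\|A\|\|A'\|_F)+\|M\|\|A\|_F\|A'\|_F\big).$$

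*Proof.* Put $\Phi(G_1,G_2)=A^*G_1^*MG_2A'$. The left side is $\Phi(G,G)-\mathbb E\Phi(G,G)$. By Jensen's inequality, its $L^p$ norm is at most that of $\Phi(G,G)-\Phi(G',G')$, where $G'$ is an independent copy. Writing $G,G'=(G_1\pm G_2)/\sqrt2$ with independent standard $G_1,G_2$ turns this difference into $\Phi(G_1,G_2)+\Phi(G_2,G_1)$. Now apply (3) to one Gaussian matrix at a time. ∎

## 3 NTK at the EOC

### 3.1 Multilayer Perceptron

Let $l\ge2$ and $\phi(s)=as+b|s|$ with $a^2+b^2=1$. Put $\phi'(s)=a+b\operatorname{sgn}s$, $\Delta=b^2$ and $\mu=1+4a^2b^2$. Let $\phi_k=\phi$ for $k<l$, and let $\phi_l$ be the identity. For independent standard Gaussian matrices $W_k\in\mathbb R^{m_k\times m_{k-1}}$ and an input $x$, define
$$x_1=x,\qquad x_{k+1}=m_k^{-1/2}\phi_k(W_kx_k),\qquad N(x)=W_lx_l=\sqrt{m_l}\,x_{l+1}.$$
Rescaling the weights and the activation shows that this network has the same NTK as that of Terjék and González-Sánchez (2025a) with $q_1=\dots=q_l$. Their output is a constant multiple of ours. Since $K$ is positively homogeneous in each input, we take all inputs to be unit vectors. A dataset is a list of $n$ inputs, with repetitions allowed.

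Let $D_k(x)=m_k^{-1/2}\operatorname{diag}\phi_k'(W_kx_k)$, so that $x_{k+1}=D_k(x)W_kx_k$. For $1\le k\le j\le l$ and inputs $x,y$, put
$$B_{k,j}(x)=D_j(x)W_jD_{j-1}(x)\cdots W_{k+1}D_k(x),\qquad M_{k,j}=B_{k,j}(x)B_{k,j}(y)^*,$$
and let $X_k=\langle x_k,y_k\rangle$. The chain rule gives
$$K(x,y)=m_l\sum_{k=1}^lX_kM_{k,l}=X_lI+W_lJW_l^*,\qquad J=\sum_{k<l}X_kM_{k,l-1}.\tag{4}$$

**Definition 4 (Independent model).** Let $\widetilde W_k$ be independent copies of the weights. Define $\widetilde B_{k,j}$ by replacing each displayed $W_i$ in $B_{k,j}$ by $\widetilde W_i$, keeping the matrices $D_i$. The kernel $\widetilde K$ is given by (4) with $\widetilde B,\widetilde W_l$ in place of $B,W_l$ and the same $X_k$. We call this the *independent model*, and the original one the *true model*.

Let $\mathcal F_k$ be generated by all $W_i,\widetilde W_i$ with $i\le k$. Throughout we assume $S_0\le1$, so that $\beta_{k,j}:=\sum_{i=k}^j1/m_i\le2$.

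For $s,s'\ne0$ we have
$$\phi'(s)\phi'(s')=1-2\Delta\mathbf 1_{\{ss'<0\}}+ab(\operatorname{sgn}s+\operatorname{sgn}s').\tag{5}$$
Let $\varrho(\rho)=\mathbb E\phi(g)\phi(g')$ for standard normals with correlation $\rho=\cos\alpha$. In the coordinate $z=(1-\rho)/2=\sin^2(\alpha/2)$, this map becomes $\zeta(z)=(1-\varrho(1-2z))/2$. We have $\zeta(0)=0$ and $\zeta(1)=1-\Delta$. Since $\varrho'(\rho)=\mathbb E\phi'(g)\phi'(g')$, identity (5) gives
$$\zeta'(z)=\varrho'(\rho)=1-\frac{2\Delta}\pi\alpha=1-\frac{4\Delta}\pi\arcsin\sqrt z.\tag{6}$$
Thus $\zeta$ is concave, $z\zeta'(z)\le\zeta(z)\le z$ and $|\varrho'|\le1$.

Let $\rho_k=\langle\hat x_k,\hat y_k\rangle$ and $\bar\rho_k=\varrho^{\circ(k-1)}(\rho_1)$, with corresponding coordinates $\alpha_k,z_k$ and $\bar\alpha_k,\bar z_k$. Put
$$\Lambda_{k,j}=\prod_{i=k}^j\varrho'(\bar\rho_i),\qquad\bar K_j=\sum_{k=1}^j\bar\rho_k\Lambda_{k,j-1}.$$
The limiting NTK is $K^\infty(x,y)=\bar K_lI$. The matrices $\mathbf K,\widetilde{\mathbf K},\mathbf K^\infty$ all carry the factor $1/n$.

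**Proposition 5 (Limiting angles).** *Let $\Delta>0$.*

*(i) $\Delta\tan(\bar\alpha_k/2)\le C/k$ for $k\ge2$.*

*(ii) As $k\to\infty$, we have $\bar\rho_k\to1$ and $\bar K_k\ge(\frac14-o(1))k$, uniformly in $x,y$.*

*(iii) For each $\delta>0$, we have $\frac{4\Delta}\pi k\sqrt{\bar z_k}\to3$ and $\bar K_k/k\to\frac14$, uniformly over $|\langle x,y\rangle|\le1-\delta$.*

*Proof.* Put $c=4\Delta/(3\pi)$. Integrating (6) gives $\zeta(z)\le z(1-2c\sqrt z)$, so $\zeta(z)^{-1/2}\ge z^{-1/2}+c$ and $\bar z_k^{-1/2}\ge1+c(k-1)$. As $\cot(\bar\alpha_k/2)\ge\bar z_k^{-1/2}-1$, this proves (i).

It also gives $1-\varrho'(\bar\rho_k)\le(3+o(1))/k$. Hence $\Lambda_{i,k-1}\ge(i/k)^3-o(1)$ when $i/k$ is bounded away from zero. The summands of $\bar K_k$ lie in $[-1,1]$ and $\int_0^1u^3du=\frac14$, which proves (ii).

In (iii) we have $\bar z_1\ge\delta/2$ and $\bar z_k\le1-\delta/2$. For $z\le1-\delta/2$, (6) gives $\zeta(z)^{-1/2}\le z^{-1/2}+c+C_\delta\sqrt z$. Therefore $\bar z_k^{-1/2}=(c+o(1))k$, and the preceding inequalities become asymptotic equalities. ∎

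### 3.2 Layerwise Estimates

**Proposition 6 (Norms of backpropagation matrices).** *If $v$ is $\mathcal F_{k-1}$-measurable and $\|v\|\le1$, then $B_{k,j}(x)W_kv=\mathcal O(1)$. In particular, $x_{j+1}=\mathcal O(1)$. In both models,*
$$\mathbb E\|B_{k,j}\|_F^2\le1,\qquad\|B_{k,j}\|_F=\mathcal O(1),\qquad\|B_{k,j}\|^2=\mathcal O(\beta_{k,j}).$$
*Hence $\operatorname{tr}M_{k,j}=\mathcal O(1)$, $\|M_{k,j}\|_F=\mathcal O(\beta_{k,j}^{1/2})$ and $\|M_{k,j}\|=\mathcal O(\beta_{k,j})$.*

*Proof.* Condition on $\mathcal F_{i-1}$ and fix a unit vector $v$. For a row $w$ of $W_i$, the symmetry $w\mapsto-w$ makes $\operatorname{sgn}\langle w,x_i\rangle$ independent of $\langle w,v\rangle^2$. So $\|D_iW_iv\|^2$ is the average $\bar Y$ of $m_i$ independent copies of $Y=Ug^2$, where $g$ is standard normal and independent of $U\in[0,2]$, with $\mathbb EU\le1$. The same holds if $W_iv$ is replaced by an independent standard Gaussian vector, which covers the independent model.

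For integers $s\ge0$ we have $\mathbb EY^{s+1}\le(1+5s)\mathbb EY^s$. Multiplying a monomial of degree $p$ in the copies of $Y$ by $\bar Y$ therefore multiplies its expectation by at most $1+5p/m_i$. Hence $\mathbb E\bar Y^p\le e^{3p^2/m_i}$ for all integers $p\ge1$.

Iterating over the layers proves the first claim. For an independent standard Gaussian vector $g$, it also gives $\mathbb E\|B_{k,j}g\|^2\le1$ and $\mathbb E\|B_{k,j}g\|^{2p}\le e^{3p^2\beta_{k,j}}$. For any fixed $B$, Jensen's inequality and projection on the top singular vector give
$$\mathbb E_g\|Bg\|^{2p}\ge\max\{\|B\|_F^{2p},\,(p/e)^p\|B\|^{2p}\}.$$
This proves the Frobenius bound. For an integer $q\ge1$, the choice $p=q\lceil1/\beta_{k,j}\rceil$ bounds the $L^q$ norm of $\|B_{k,j}\|^2$ by $e^{9q+1}\beta_{k,j}$. ∎

Let $\Pi_k(x)=I-\hat x_k\otimes\hat x_k$, and let $\nu_k$ be the normalization of $\Pi_k(x)y_k$. This is the tangent direction at $\hat x_k$ that points towards $\hat y_k$.

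**Lemma 7 (One layer).** *Let $k<l$ and condition on $\mathcal F_{k-1}$, assuming $x_k,y_k\ne0$ and $\zeta(z_k)>0$.*

*(i) There is an event $\mathcal G_k$, with $\mathbb P(\mathcal G_k^c)\le C_pm_k^{-p}$ for all $p$, on which $x_{k+1},y_{k+1}\ne0$ and $z_{k+1}=\zeta(z_k)e^{\eta_k}$. Setting $\eta_k=0$ off $\mathcal G_k$, we have $\eta_k=\mathcal O(m_k^{-1/2})$ and $|\mathbb E\eta_k|\le C/m_k$.*

*(ii) If $z_k\le\frac12$, then $\mathbb E\langle\nu_{k+1},D_k(x)W_k\nu_k\rangle^2\le\zeta'(z_k)+C/m_k$.*

*Proof.* Write $z=z_k$ and $\zeta=\zeta(z_k)$, and put
$$u=\frac{x_{k+1}}{\|x_k\|},\qquad v=\frac{y_{k+1}}{\|y_k\|},\qquad d=\frac{v-u}{2\sqrt\zeta},\qquad h=D_k(x)W_k\nu_k .$$
The coordinates of $\sqrt{m_k}(u,v,d,h)$ are i.i.d. across rows, and we claim that they are $\mathcal O(1)$. Only $d$ needs an argument. The two summands of $\phi(g')-\phi(g)=a(g'-g)+b(|g'|-|g|)$ are orthogonal by parity. Moreover, $||g'|-|g||=\min(|g'-g|,|g'+g|)$, where $g'\pm g$ are independent Gaussians. This minimum lies between $\sigma\min(|g_1|,|g_2|)$ and $\sigma\max(|g_1|,|g_2|)$, where $g_1,g_2$ are independent standard normals and $\sigma$ is the smaller standard deviation. Thus each summand, and hence the sum, has $L^p$ norm at most $C_p$ times its $L^2$ norm. The $L^2$ norm of the sum is $2\sqrt\zeta$, proving the claim.

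All inner products among $u,v,d,h$ therefore differ from their means by $\mathcal O(m_k^{-1/2})$. Let $\mathcal G_k$ be the event that all these differences are at most $1/100$. Suppose a function $f$ of the inner products has bounded first and second derivatives on this cube. By Taylor's formula, $(f-f(\text{means}))\mathbf 1_{\mathcal G_k}$ is $\mathcal O(m_k^{-1/2})$, and its expectation is at most $C/m_k$ in absolute value.

For (i), the law of cosines gives
$$\frac{z_{k+1}}\zeta=\frac1{\|u\|\|v\|}\left(\|d\|^2-\frac{\langle d,u+v\rangle^2}{(\|u\|+\|v\|)^2}\right).$$
Here $\|u\|^2,\|v\|^2,\|d\|^2$ have mean $1$ and $\langle d,u+v\rangle$ has mean $0$. Take $f$ to be the logarithm of the right side.

For (ii), take
$$f=\langle\nu_{k+1},h\rangle^2=\frac{(\langle d,h\rangle-\langle d,\hat u\rangle\langle\hat u,h\rangle)^2}{\|d\|^2-\langle d,\hat u\rangle^2}.$$
We have $\mathbb E\langle d,u\rangle=-\sqrt\zeta$ and $\mathbb E\langle u,h\rangle=0$. Gaussian integration by parts gives $\mathbb E\langle v,h\rangle=\zeta'(z)\sin\alpha_k$. Since $\zeta\le z\le\frac12$, the denominator is bounded below on the cube and $\zeta'(z)\ge0$. At the means,
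$$f=\frac{z(1-z)\zeta'(z)^2}{\zeta(1-\zeta)}\le\zeta'(z).$$
Off $\mathcal G_k$, the bound $\langle\nu_{k+1},h\rangle^2\le\|h\|^2$ contributes at most $C/m_k$ to the expectation. ∎

**Proposition 8 (Concentration of angles).** *There are events $\Omega_1\supset\dots\supset\Omega_l=\Omega$ with $\Omega_k\in\mathcal F_{k-1}$ and $\mathbf 1_{\Omega^c}=\mathcal O(\sqrt{S_0})$, such that $x_k,y_k\neq0$ and $\bar z_k/e\le z_k\le e\bar z_k$ on $\Omega_k$. For $k\le l$, each of*
$$\|x_k\|^2-1,\qquad\rho_k-\bar\rho_k,\qquad X_k-\bar\rho_k,\qquad k\Delta(\alpha_k-\bar\alpha_k)\mathbf 1_\Omega$$
*is $\mathcal O(\sqrt{S_0})$.*

*Proof.* The sequence $\|x_k\|^2$ is a martingale with increments $\mathcal O(m_k^{-1/2})$, which gives the first estimate. If $\zeta(z_1)=0$, then $x_k=y_k$ for $k\ge2$. In that case $\Omega_k=\{x_k\ne0\}$ works, since $\mathbf 1_{\Omega^c}\le|\|x_l\|^2-1|$.

Otherwise, let $\Omega_1$ be the sure event and $\xi_1=0$. Define
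$$\xi_{k+1}=\log\frac{\zeta(z_k)}{\zeta(\bar z_k)}+\eta_k\ \text{ on }\Omega_k,\qquad\xi_{k+1}=\xi_k\ \text{ off }\Omega_k,$$
and $\Omega_{k+1}=\Omega_k\cap\mathcal G_k\cap\{|\xi_{k+1}|\le1\}$. Then $z_k=\bar z_ke^{\xi_k}$ on $\Omega_k$.

The logarithm in this definition has absolute value at most $|\xi_k|$. This is trivial for $k=1$. For $k\ge2$ it follows from $0\le z\zeta'/\zeta\le1$ between $z_k$ and $\bar z_k$. Indeed, if $\Delta\le\frac12$ then $\zeta'\ge0$ everywhere. If $\Delta>\frac12$ then $\phi$ has constant sign, so $z_k,\bar z_k\le\frac12$, and $\zeta'\ge0$ on $[0,\frac12]$.

For even $p$, Lemma 7(i) and the binomial formula now give
$$\mathbb E\xi_{k+1}^p\le\mathbb E\xi_k^p+C_p\big(m_k^{-1}\mathbb E\xi_k^{p-2}+m_k^{-p/2}\big).$$
Induction on $p$ yields $\xi_k=\mathcal O(\sqrt{S_0})$. Also $\mathbb P(\Omega^c)\le\mathbb E\xi_l^p+C_p\sum_{k<l}m_k^{-p}\le C_pS_0^{p/2}$. The estimates for $\rho_k$ and $X_k$ follow.

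The last estimate is trivial if $k=1$ or $\Delta=0$. Otherwise, concavity of the sine gives, on $\Omega$,
$$|\alpha_k-\bar\alpha_k|\le\frac{2|\rho_k-\bar\rho_k|}{\sin\bar\alpha_k}\le4\tan(\bar\alpha_k/2)\,|\xi_k|,$$
and Proposition 5(i) applies. ∎

From now on we set $\operatorname{tr}M_{k,k-1}=1$. We will use that $\sum_{k\le j}\log(2j/k)\le2j$.

**Proposition 9 (Concentration of traces).** *In both models, for $k\le j<l$,*
$$\operatorname{tr}M_{k,j}=\Lambda_{k,j}+\mathcal O\big(\sqrt{S_0}\log(2j/k)\big).$$

*Proof.* For $i>k$, the trace of $M_{k,i}$ is the average over the rows $w$ of $W_i$ of
$$\phi'(\langle w,x_i\rangle)\,\phi'(\langle w,y_i\rangle)\,\langle w,M_{k,i-1}w\rangle .$$
For $i=k$ the last factor is $1$, and in the independent model it uses the corresponding row of $\widetilde W_i$. By the Frobenius bounds of Proposition 6, the martingale difference $d_i=\operatorname{tr}M_{k,i}-\mathbb E[\operatorname{tr}M_{k,i}\mid\mathcal F_{i-1}]$ is $\mathcal O(m_i^{-1/2})$.

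Suppose $x_i,y_i\ne0$. The odd part of (5) does not contribute to the conditional mean. A sign disagreement has probability $\alpha_i/\pi$ and is independent of the length of the projection of $w$ on $\operatorname{span}(x_i,y_i)$. Hence (2) gives
$$\big|\mathbb E[\operatorname{tr}M_{k,i}\mid\mathcal F_{i-1}]-\varrho'(\rho_i)\operatorname{tr}M_{k,i-1}\big|\le C\Delta\alpha_i\|M_{k,i-1}\|.$$
This error is zero for $i=k$ and in the independent model. By (6) and Propositions 5, 6 and 8,
$$\operatorname{tr}M_{k,i}=\varrho'(\bar\rho_i)\operatorname{tr}M_{k,i-1}+d_i+f_i,\qquad f_i\mathbf 1_\Omega=\mathcal O(\sqrt{S_0}/i).$$
The coefficients $\varrho'(\bar\rho_i)$ are deterministic and lie in $[-1,1]$. Solving the recursion and applying Burkholder's inequality proves the claim on $\Omega$. Off $\Omega$, use $\operatorname{tr}M_{k,j}=\mathcal O(1)$ and $\mathbf 1_{\Omega^c}=\mathcal O(\sqrt{S_0})$. ∎

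Traces thus behave alike in the two models. The dependence becomes visible when $M_{k,j}$ is tested against the activations. In the true model, put
$$r_{k,j}=\langle x_{j+1},M_{k,j}y_{j+1}\rangle,\qquad r_{k,k-1}=0.$$
Let $\psi_i=\phi_i\phi_i'$, and let $\chi_i(\rho)=\mathbb E\psi_i(g)\psi_i(g')$ at correlation $\rho$. Each $\chi_i$ is $4$-Lipschitz. For $i<l$ we have $\psi_i(s)=s+2ab|s|$ and $\chi_i(1)=\mu$, while $\chi_l(\rho)=\rho$. Finally, let $\varepsilon=(S_0+1/m_l)^{1/2}$, so that $X_{l+1}=\bar\rho_l+\mathcal O(\varepsilon)$.

**Proposition 10 (Gradient dependence along the activations).** *For $1\le k_0\le l$,*
$$\mathbb E\left|\sum_{k\le k_0}X_kr_{k,l}-\sum_{i=1}^l\frac{\chi_i(\bar\rho_i)}{m_i}\sum_{k\le\min(i,k_0)}\bar\rho_k\Lambda_{k,i-1}\right|\le C\varepsilon\Big(S_1+\frac l{m_l}\Big).$$

*Proof.* Fix $k$, put $\beta=\beta_{k,l}\le\varepsilon^2$, and condition on $\mathcal F_{i-1}$ for some $i>k$. With $w_s$ the rows of $W_i$,
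$$W_i^*D_i(x)x_{i+1}=\frac1{m_i}\sum_s\psi_i(\langle w_s,x_i\rangle)w_s=x_i+\frac1{m_i}\sum_su_s,$$
where the $u_s$ are centered, with covariance at most $C\|x_i\|^2I$. Define $u_s'$ in the same way for $y$. The pairs $(u_s,u_s')$ are i.i.d. With $M=M_{k,i-1}$,
$$r_{k,i}-r_{k,i-1}=\frac1{m_i}\sum_s\big(\langle u_s,My_i\rangle+\langle x_i,Mu_s'\rangle\big)+\frac1{m_i^2}\sum_{s\ne s'}\langle u_s,Mu'_{s'}\rangle+\frac1{m_i^2}\sum_s\langle u_s,Mu_s'\rangle.$$
The conditional variances of the three terms are at most $C\|x_i\|^2\|y_i\|^2$ times, respectively,
$$\frac{\|M\|^2}{m_i},\qquad\frac{\|M\|_F^2}{m_i^2},\qquad\frac{\|B_{k,i-1}(x)\|_F^2\|B_{k,i-1}(y)\|_F^2}{m_i^3}.$$
Each of these is $\mathcal O(\beta^2/m_i)$, by Proposition 6 and $1/m_i\le\beta$. The first two terms are centered. By (2), the third has conditional mean
$$m_i^{-1}\big(\|x_i\|\|y_i\|\chi_i(\rho_i)\operatorname{tr}M_{k,i-1}+\mathcal O(\beta)\big).$$
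The same mean and variance estimates hold for $i=k$, because $r_{k,k}=m_k^{-2}\sum_s\psi_k(\langle w_s,x_k\rangle)\psi_k(\langle w_s,y_k\rangle)$.

Sum over $i$. The martingale part has $L^2$ norm at most $C\beta^{3/2}\le C\varepsilon\beta$. Propositions 8 and 9 then give
$$\Big\|r_{k,l}-\sum_{i=k}^l\frac{\chi_i(\bar\rho_i)\Lambda_{k,i-1}}{m_i}\Big\|_{L^2}\le C\varepsilon\sum_{i=k}^l\frac{\log(2i/k)}{m_i}.$$
Multiply by $X_k=\bar\rho_k+\mathcal O(\varepsilon)$ and sum over $k\le k_0$. ∎

### 3.3 Sharp Concentration of the NTK

**Theorem 11 (Exact order of the error).** *Let $S_0\le1$ and $\mathcal E=l\sqrt{S_0}+\sqrt{m_lS_2}+m_lS_1$. On every dataset, $\mathbf K-\mathbf K^\infty=\mathcal O(\mathcal E)$. Conversely, for every input $x$,*
$$\|K(x,x)-K^\infty(x,x)\|_{L^2}\ge\mathcal E/C.$$

*Proof. Upper bound.* By (1) it suffices to treat one block. Propositions 8 and 9 give $X_l+\operatorname{tr}J=\bar K_l+\mathcal O(l\sqrt{S_0})$. Proposition 6 gives $\|J\|=\mathcal O(\sum_k\beta_{k,l-1})=\mathcal O(S_1)$ and
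$$\|J\|_F^2\le2\sum_{k\le j<l}|X_kX_j|\,\|B_{k,l-1}(x)\|_F\|B_{k,l-1}(y)\|_F\|M_{j,l-1}\|=\mathcal O\Big(\sum_jj\beta_{j,l-1}\Big)=\mathcal O(S_2).$$
Lemma 3, applied conditionally with $G=W_l^*$ and $A=A'=I_{m_l}$, yields
$$W_lJW_l^*-\operatorname{tr}(J)I=\mathcal O(\sqrt{m_lS_2}+m_lS_1).$$
The upper bound now follows from (4).

*Lower bound.* Take $y=x$, so that $K^\infty(x,x)=lI$, and write $K=K(x,x)$. Define
$$J_0=0,\qquad J_k=D_k(X_kI+W_kJ_{k-1}W_k^*)D_k,\qquad Z_k=X_k+\operatorname{tr}J_{k-1}.$$
The $J_k$ are positive semidefinite, $J_{l-1}=J$ and $\mathbb E[K\mid\mathcal F_{l-1}]=Z_lI$. With $\gamma=\|K-lI\|_{L^2}$, Jensen's inequality gives $\|Z_l-l\|_{L^2}\le\gamma$ and $\|K-Z_lI\|_{L^2}\le2\gamma$.

Almost surely, $x_k=0$ implies $J_{k-1}=0$, since $D_i=0$ at the first layer with $x_{i+1}=0$. We may therefore assume $x_k\neq0$ in the conditional computations below, as otherwise all terms vanish. For the rows $w_s$ of $W_k$, the variables $U_s=\phi'(\langle w_s,x_k\rangle)^2$ then have mean $1$ and second moment $\mu\ge1$. They are independent of all quantities that are invariant under sign changes of individual rows. Moreover,
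$$X_{k+1}=\frac1{m_k}\sum_sU_s\langle w_s,x_k\rangle^2,\qquad\operatorname{tr}J_k=\frac1{m_k}\sum_sU_s\big(X_k+\langle w_s,J_{k-1}w_s\rangle\big).\tag{7}$$
In particular, $\mathbb EX_k=1$ and $\mathbb EZ_k=k$. We derive three bounds.

First, $Z_k+(l-k)X_k$ is a martingale by (7). Its next increment has conditional variance at least
$$\frac2{m_k}\|J_{k-1}+(l-k)x_k\otimes x_k\|_F^2\ge\frac{2(l-k)^2X_k^2}{m_k}.$$
Hence $\gamma^2\ge\sum_{k<l}(l-k)^2/m_k$.

Second, each off-diagonal entry of $m_kJ_k$ has conditional second moment $\|J_{k-1}\|_F^2$. Each diagonal entry has conditional second moment $\mu(Z_k^2+2\|J_{k-1}\|_F^2)$. Thus $\mathbb E\|J_k\|_F^2\ge\mathbb E\|J_{k-1}\|_F^2+k^2/m_k$, and so $\mathbb E\|J\|_F^2\ge S_2$. A column of $K-Z_lI$ has mean squared norm $(m_l+1)\mathbb E\|J\|_F^2$, which gives $4\gamma^2\ge m_lS_2$. As $k^2+(l-k)^2\ge l^2/2$, the first two bounds also give $C\gamma^2\ge l^2S_0$.

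Third, let $h_k=\langle x_{k+1},J_kx_{k+1}\rangle\ge0$. Expanding over pairs of rows gives
$$\mathbb E[h_k\mid\mathcal F_{k-1}]=\Big(1-\frac1{m_k}\Big)h_{k-1}+\frac\mu{m_k}(X_kZ_k+2h_{k-1})\ge h_{k-1}+\frac{X_kZ_k}{m_k}.$$
The product of the two summands in (7) with the same index has conditional mean $\mu(X_kZ_k+2h_{k-1})\ge X_kZ_k$. Therefore $\mathbb E[X_{k+1}\operatorname{tr}J_k]\ge\mathbb E[X_kZ_k]$. Together with $\mathbb EX_{k+1}^2\ge1$, this gives $\mathbb E[X_kZ_k]\ge k$ by induction, and hence $\mathbb Eh_{l-1}\ge S_1$. The same expansion in the last layer gives
$$\mathbb E\langle N(x),(K-Z_lI)N(x)\rangle=m_l(m_l+1)\mathbb Eh_{l-1}\ge m_l^2S_1.$$
Since $\|N(x)\|^2=\mathcal O(m_l)$, the Cauchy–Schwarz inequality yields $C\gamma\ge m_lS_1$. ∎

On a dataset of $n$ copies of $x$, the error is $\|K(x,x)-lI\|$, so Theorem 1 follows. Almost surely $K$ is continuous at $(x,x)$. By Fatou's lemma, the lower bound therefore also holds for $n$ distinct points close enough to $x$.

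**Remark 12 (Optimal widths).** By the Cauchy–Schwarz inequality, $S_2\sum_{k<l}m_k\ge l^2(l-1)^2/4$. A worst-case error of at most $\epsilon l$, with $\epsilon\le1$, therefore needs at least of order $l^2m_l/\epsilon^2$ hidden neurons. Constant widths of order $lm_l/\epsilon^2$ attain this number.

For the rest of §3, we fix $\phi$ with $b\ne0$ and take $m_k=k^2m$ for $k<l$, where $m\ge2$. We write
$$t=m_l/m,\qquad L=\log l,\qquad\Gamma=l+tL,\qquad\mathbf N=n^{-1/2}[N(x):x\in\mathcal X].$$
Limits are taken along any sequence of networks and datasets with $l,m\to\infty$. For random quantities, $o(\cdot)$ is meant in norm and in probability. By Proposition 5(ii), $(\frac14-o(1))l\le\|\mathbf K^\infty\|\le l$.

**Corollary 13 (Optimal number of outputs).** *For any sequence of datasets, $\mathbf K-\mathbf K^\infty=o(l)$ if and only if $m_l=o(lm/\log l)$.*

*Proof.* Sufficiency follows from $\mathcal E\le C(l/\sqrt m+\sqrt{tl}+tL)$. For necessity, pass to a subsequence on which $tL/l$ is bounded away from zero. Then $\varepsilon\to0$ and $\|\mathbf N\|^2/m_l\to1$. By (4),
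$$\frac1{m_l}\langle\mathbf N,(\mathbf K-\mathbf K^\infty)\mathbf N\rangle=n^{-2}\sum_{x,y}\Big(m_l\sum_{k\le l}X_kr_{k,l}-\bar K_lX_{l+1}\Big).$$
Apply Proposition 10 with $k_0=l$. The term $i=l$ contributes $\bar\rho_l\bar K_l$, which cancels $\bar K_lX_{l+1}$ up to $\mathcal O(\varepsilon l)$. By Proposition 5(ii), what remains is
$$n^{-2}\sum_{x,y}t\sum_{i<l}\frac{\chi_i(\bar\rho_i)\bar K_i}{i^2}+o(\Gamma)\ge\Big(\frac\mu4-o(1)\Big)tL.\qquad∎$$

### 3.4 Outlier of the NTK

Call a pair of inputs *$\delta$-separated* if $|\langle x,y\rangle|\le1-\delta$, and let $\omega_\delta$ be the fraction of the $n^2$ ordered pairs in $\mathcal X$ that are not. A sequence of datasets is *spread* if $\lim_{\delta\to0}\limsup\omega_\delta=0$. Examples are $n\to\infty$ orthonormal vectors and $n\to\infty$ equally spaced points on a great circle. Below, constants $C_\delta$ may also depend on $\phi$.

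We call the layers up to $k_0=\min(\lfloor t\rfloor,l-1)$ *early*. With $\beta_k=1/(mk)$, we have $\beta_{k,l-1}\le2\beta_k$ for all $k<l$, and $\beta_{k,l}\le3\beta_k$ for $k\le k_0$. Define
$$V_{k,j}(x)=\begin{cases}\Pi_{j+1}(x)B_{k,j}(x)&\text{in the true model,}\\ \widetilde B_{k,j}(x)&\text{in the independent model.}\end{cases}$$
For $k\le k_0$, Proposition 6 gives $\|V_{k,j}\|_F=\mathcal O(1)$ and $\|V_{k,j}\|^2=\mathcal O(\beta_k)$. In the true model, $B_{i,j}W_ix_i=x_{j+1}$ is annihilated by $\Pi_{j+1}$, so
$$V_{k,j}=V_{i,j}W_iV_{k,i-1}\qquad(k<i\le j).\tag{8}$$
In the independent model, (8) holds with $\widetilde W_i$.

Let $P_i$ be the orthogonal projection on $\operatorname{span}(x_i,y_i)$. The forward passes of $x$ and $y$ see $W_i$ only through $W_iP_i$. The next result shows that this part of $W_i$ matters little in (8).

**Proposition 14 (Remaining gradient dependence).** *In the true model, for $\delta$-separated $x,y$ and $k<i\le k_0$,*
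$$\|P_iV_{k,i-1}(x)\|_{L^2}\le C_\delta\big(\sqrt{\beta_i}+\sqrt{\beta_k/m}\big).$$

*Proof.* Since $P_i\Pi_i(x)=\nu_i\otimes\nu_i$, we have $\|P_iV_{k,i-1}(x)\|=\|v_i\|$ with $v_i=V_{k,i-1}(x)^*\nu_i$. By (8),
$$v_{i+1}=\langle\nu_{i+1},D_i(x)W_i\nu_i\rangle\,v_i+V_{k,i-1}(x)^*(I-P_i)W_i^*D_i(x)\nu_{i+1}.$$
Given $\mathcal F_{i-1}$ and $W_iP_i$, the first term is fixed. The second is a centered Gaussian vector with mean squared norm at most $2\|V_{k,i-1}(x)\|_F^2/m_i$.

We have $3/\sqrt e>3/2$. Hence (6) and Propositions 5(iii) and 8 provide an $i_0\ge2$, depending only on $\phi$ and $\delta$, such that on $\Omega_i$
$$0<z_i\le\tfrac12,\qquad\zeta'(z_i)+C/m_i\le1-\frac3{2i}\qquad(i\ge i_0).$$
By Lemma 7(ii), the numbers $a_i=\mathbb E\|v_i\|^2\mathbf 1_{\Omega_i}$ satisfy
$$a_{i+1}\le\Big(1-\frac3{2i}\Big)a_i+\frac2{mi^2}\qquad(i\ge\max(k+1,i_0)).$$
Choose $A\ge4$, depending only on $i_0$, such that $a_i\le C\beta_k\le A\beta_i$ for $k<i\le\max(k+1,i_0)$. The recursion preserves the bound $a_i\le A\beta_i$. Finally, $v_i\mathbf 1_{\Omega_i^c}=\mathcal O(\sqrt{\beta_k/m})$ by Propositions 6 and 8. ∎

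Equip $\mathbb R^{m_k\times m_{k-1}}$ with the Frobenius norm, and define operators into $\mathbb R^{nm_l}$ by
$$T_k\dot W=n^{-1/2}[V_{k,l}(x)\dot Wx_k:x\in\mathcal X],\qquad T=[T_1\ \cdots\ T_{k_0}].$$
The blocks of $TT^*$ are $\frac1n\sum_{k\le k_0}X_kV_{k,l}(x)V_{k,l}(y)^*$, so the triangle inequality gives $\|T\|^2=\mathcal O(L/m)$. We improve on this by an almost orthogonality argument in the spirit of the Cotlar–Stein lemma.

**Proposition 15 (Distant layers are almost orthogonal).** *Let $R\ge2$ be an integer and $\epsilon_R=R^{-1/2}+m^{-1/2}\log R$. In both models,*
$$\mathbb E\|T\|^4\le\frac C{m^2}\big((\omega_\delta+C_\delta\epsilon_R)L^2+L\log R\big).$$
*In particular, $\|T\|^2=o(L/m)$ on spread datasets.*

*Proof.* For $k\le j\le k_0$ and inputs $x,y$, put
$$Q=V_{k,l}(x)^*V_{j,l}(x)V_{j,l}(y)^*V_{k,l}(y)=\mathcal O(\beta_k\beta_j).$$
Write $Y=\mathcal O'(s)$ if $\|Y\|_{L^q}\le C_{q,\delta}s$ for every $q<2$. By Hölder's inequality, this property is preserved under multiplication by $\mathcal O(1)$ factors. Steps 1 to 3 show that
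$$Q=\mathcal O'(\epsilon_R\beta_k\beta_j)\quad\text{if }x,y\text{ are }\delta\text{-separated and }j\ge R^2k.\tag{9}$$

*Step 1: decoupling one layer.* Let $Rk\le i\le k_0$ and $i\le h\le l$. We construct a standard Gaussian matrix $G$, independent of the values of $V_{k,i-1}$ and $V_{i,h}$ at $x$ and $y$, such that
$$V_{k,h}(x)=V_{i,h}(x)GV_{k,i-1}(x)+\mathcal O'(\epsilon_R\sqrt{\beta_k}),\tag{10}$$
and likewise for $y$. Both terms on the right will also be $\mathcal O(\sqrt{\beta_k})$.

In the independent model, $G=\widetilde W_i$ gives (10) with no error. In the true model, take $G=W_i(I-P_i)+W'P_i$, where $W'$ is a fresh copy of $W_i$. Conditionally on $\mathcal F_{i-1}$, $W_iP_i$ and the later weights, $G$ is standard Gaussian and the four matrices are fixed. This gives the independence. By (8), the error in (10) is
$$V_{i,h}(x)(W_i-W')P_i\cdot P_iV_{k,i-1}(x).$$
The first factor is $\mathcal O(1)$. For $W_i$ this follows from Proposition 6 applied to an orthonormal basis of the range of $P_i$, and for $W'$ it follows from (3). Proposition 14 bounds the second factor, proving (10).

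*Step 2: an intermediate layer.* Let $H=V_{k,j-1}(x)^*V_{k,j-1}(y)$ and $i=\lfloor j/R\rfloor$, so that $Rk\le i<j\le2Ri$. Put $M=V_{i,j-1}(x)^*V_{i,j-1}(y)$. Then $\|M\|_F=\mathcal O(\sqrt{\beta_i})$ and $\|M\|=\mathcal O(\beta_i)$. Equation (10) with $h=j-1$ and Lemma 3 give
$$H=\operatorname{tr}(M)\,V_{k,i-1}(x)^*V_{k,i-1}(y)+\mathcal O(\sqrt{\beta_i\beta_k})+\mathcal O'(\epsilon_R\beta_k).$$
The matrix $I-\Pi_j(x)\Pi_j(y)$ has rank and norm at most two, so $\operatorname{tr}M=\operatorname{tr}M_{i,j-1}+\mathcal O(\beta_i)$. Proposition 9 then gives $\operatorname{tr}M=\Lambda_{i,j-1}+\mathcal O(\epsilon_R)$.

By Proposition 5(iii), $0\le\varrho'(\bar\rho_s)\le1-1/s$ for $s\ge C_\delta$. Thus $|\Lambda_{i,j-1}|\le C_\delta i/j\le C_\delta/R$. Since $\beta_i\le\beta_k/R$, we obtain $H=\mathcal O'(\epsilon_R\beta_k)$.

*Step 3: layer $j$.* Now put $M=V_{j,l}(x)^*V_{j,l}(x)V_{j,l}(y)^*V_{j,l}(y)$, for which
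$$\operatorname{tr}M=\mathcal O(\beta_j),\qquad\|M\|_F=\mathcal O(\beta_j^{3/2}),\qquad\|M\|=\mathcal O(\beta_j^2).$$
Equation (10) with $i=j$ and $h=l$, together with Lemma 3, gives
$$Q=\operatorname{tr}(M)H+\mathcal O(\beta_j^{3/2}\beta_k^{1/2})+\mathcal O'(\epsilon_R\beta_k\beta_j).$$
This proves (9).

*Step 4: summation.* We have $\|T\|^4=\|T^*T\|^2\le2\sum_{k\le j}\|T_k^*T_j\|^2$ and $\|T_k^*T_j\|^2=\|T_k^*T_jT_j^*T_k\|$. Direct computation gives
$$T_k^*T_jT_j^*T_k\dot W=n^{-2}\sum_{x,y}X_j\,Q\,\dot W(y_k\otimes x_k).$$
Using (9) where it applies, and $Q=\mathcal O(\beta_k\beta_j)$ elsewhere, we get
$$\mathbb E\|T_k^*T_j\|^2\le\frac C{m^2kj}\big(\omega_\delta+C_\delta\epsilon_R+\mathbf 1_{\{j<R^2k\}}\big).$$
Summing over $k\le j\le k_0$ proves the bound. For the last claim, divide by $L^2/m^2$ and take the upper limit along the sequence. Then let $R\to\infty$, and finally $\delta\to0$. ∎

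**Theorem 16 (Outlier of the NTK).** *Let $b\ne0$ and $m_k=k^2m$ for $k<l$. Along any sequence with $l,m\to\infty$, spread datasets and arbitrary $m_l$,*
$$\Big\|\mathbf K-\mathbf K^\infty-\frac{\mu\log l}{4m}\,\mathbf N\otimes\mathbf N\Big\|+\big\|\widetilde{\mathbf K}-\mathbf K^\infty\big\|=o\Big(l+\frac{m_l\log l}m\Big)$$
*in probability.*

*Proof.* Every $k$ with $k_0<k<l$ exceeds $t$, so $t/k\le\sqrt{t/k}$. We therefore have
$$t\sum_{k_0<k<l}\frac1k\le2\sqrt{tl},\qquad k_0\le\sqrt{tl},\qquad\sqrt{tl}\le\frac\Gamma{\sqrt L}=o(\Gamma).\tag{11}$$

*Late layers.* The terms with $k>k_0$ in (4) sum to $X_lI+W_lJ'W_l^*$, where $J'=\sum_{k_0<k<l}X_kM_{k,l-1}$. Propositions 6, 8 and 9 and (11) give
$$X_l+\operatorname{tr}J'=\bar K_l+\mathcal O(l/\sqrt m+k_0),\qquad\sqrt{m_l}\,\|J'\|_F+m_l\|J'\|=\mathcal O(\sqrt{tl}).$$
The same estimates hold in the independent model. By Lemma 3 and (1), the late layers contribute $\mathbf K^\infty+o(\Gamma)$ in both models.

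If $k_0=0$, then $t<1$ and $L\|\mathbf N\|^2/m=\mathcal O(L)=o(\Gamma)$, so we are done. We may thus assume $m_l\ge m$, and hence $\varepsilon\to0$.

*Early layers in the independent model.* They contribute $m_lTT^*$, which is $o(tL)$ by Proposition 15.

*Early layers in the true model.* Define $T^\parallel$ like $T$, with $(I-\Pi_{l+1})B_{k,l}$ in place of $V_{k,l}$. By (1) and Proposition 6, $\|T^\parallel\|^2=\mathcal O(L/m)$. By Proposition 15, the early layers contribute
$$m_l(T^\parallel+T)(T^\parallel+T)^*=m_lT^\parallel(T^\parallel)^*+o(tL).$$
When $x_{l+1},y_{l+1}\ne0$, the $(x,y)$ block of $nm_lT^\parallel(T^\parallel)^*$ is
$$\Big(m_l\sum_{k\le k_0}X_kr_{k,l}\Big)\frac{x_{l+1}\otimes y_{l+1}}{\|x_{l+1}\|^2\|y_{l+1}\|^2}.\tag{12}$$

Apply Proposition 10 and multiply by $m_l$. The error is at most $C\varepsilon\Gamma$ in $L^1$, and the terms with $i>k_0$ total at most $Cm_lk_0\beta_{k_0,l}\le Ct$. Proposition 5(iii) and (11) then give, uniformly over $\delta$-separated pairs,
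$$m_l\sum_{k\le k_0}X_kr_{k,l}=t\sum_{i\le k_0}\frac{\chi_i(\bar\rho_i)\bar K_i}{i^2}+o(\Gamma)=\frac\mu4tL+o(\Gamma).$$
Also $\|x_{l+1}\|^2$ and $\|y_{l+1}\|^2$ are $1+\mathcal O(\varepsilon)$, and $t\,x_{l+1}\otimes y_{l+1}=N(x)\otimes N(y)/m$. Hence the block (12) differs from $\frac{\mu L}{4m}N(x)\otimes N(y)$ by $o(\Gamma)$, uniformly over these pairs.

For all pairs this difference is $\mathcal O(\Gamma)$, so on separated pairs the convergence also holds in $L^2$. By (1),
$$\limsup\ \Gamma^{-2}\,\mathbb E\Big\|m_lT^\parallel(T^\parallel)^*-\frac{\mu L}{4m}\mathbf N\otimes\mathbf N\Big\|^2\le C\limsup\omega_\delta .$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 17 (The top eigenvalue).** Suppose also that $\mu tL/l\to\tau$. Let $\mathbf P$ be the orthogonal projection on the vectors of $\mathbb R^{nm_l}$ whose $n$ blocks are equal. By (1) and Proposition 5(iii), $\mathbf K^\infty=\frac l4\mathbf P+o(l)$. If $\tau>0$, then $X_{l+1}=\bar\rho_l+\mathcal O(\varepsilon)$ and $\bar\rho_l\to1$ give $\|\mathbf N\|^2/m_l\to1$ and $\mathbf P\hat{\mathbf N}=\hat{\mathbf N}+o(1)$. For finite $\tau$, Theorem 16 thus reads
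$$\frac4l\mathbf K=\mathbf P+\tau\,\hat{\mathbf N}\otimes\hat{\mathbf N}+o(1),\qquad\frac4l\widetilde{\mathbf K}=\mathbf P+o(1).$$
For $0<\tau<\infty$, exactly one eigenvalue of $\frac4l\mathbf K$ separates above $1$. It tends to $1+\tau$, and its eigenvector aligns with the output. For $\tau=\infty$, we get $\mathbf K/\|\mathbf K\|=\hat{\mathbf N}\otimes\hat{\mathbf N}+o(1)$ and $\|\widetilde{\mathbf K}\|/\|\mathbf K\|\to0$. This proves Theorem 2.

The absolute value has $\mu=1$ and the ReLU has $\mu=2$. At equal sizes, the outlier of the ReLU network is therefore displaced asymptotically twice as far. This is an exact version of the advantage that Terjék and González-Sánchez (2025a) inferred from their upper bound.

## 4 Limitations and Future Directions

Theorem 11 controls every moment of the error, but we do not track the dependence on the order of the moment, so it gives no exponential tail bound. Theorem 16 shows that the independent model still concentrates when $m_l$ is any constant multiple of $lm/\log l$. We have not located the point at which that model stops concentrating. On datasets that are not spread, Corollary 13 gives the threshold but does not describe the error beyond it.

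All our results concern Gaussian weights and homogeneous activations at initialization. For the squared loss, the initial residual is $\mathbf N$ minus the similarly normalized labels, so the first gradient steps act along the outlier direction. It would be interesting to determine how long the outlier persists during training, and whether normalization layers remove it.
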